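# Blackwell optimality among all admissible controls for nondegenerate diffusions with controlled covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a diffusion in $\mathbb R^n$ whose drift and covariance both depend on a control with values in a compact set. The data are locally bounded, Borel in the state and continuous in the action. We assume local uniform ellipticity, a geometric Lyapunov condition, and a reward that is dominated by the Lyapunov function and has a uniformly integrable positive part. We prove that there is a nonrandomized stationary policy, with a strong Markov weak solution of its closed-loop equation, that is Blackwell optimal against all nonanticipative relaxed controls. The $m$-discount optimal controls ($m\ge-1$) and the Blackwell optimal controls are characterized by martingale conditions. The stationary policies that admit an optimal solution are characterized by nested Hamilton–Jacobi–Bellman equations, which hold almost everywhere.

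*Keywords:* Controlled covariance; measurable coefficients; relaxed controls; Laurent series; sensitive discount optimality; Blackwell optimality

2020 Mathematics Subject Classification: Primary 93E20; 60J60

## 1. Introduction

The long-run average reward does not see what a controller does in finite time, while a fixed discount rate gives little weight to the distant future. The criteria of Blackwell [3] and Veinott [26] avoid both defects by comparing $\alpha$-discounted rewards as $\alpha\downarrow0$. A control is $m$-discount optimal if no competitor gains more than $o(\alpha^m)$ over it. It is Blackwell optimal if it is at least as good as each competitor for all small $\alpha$. We study these criteria for
$$dx(t)=b(x(t),u(t))\,dt+\sigma(x(t),u(t))\,dW(t).$$

Puterman [22] treated one-dimensional diffusions on a compact interval. Our starting point is the theorem of Jasso-Fuentes and Hernández-Lerma [12, Theorem 5.1 and Corollary 5.1], which gives $m$-discount and Blackwell optimal policies in $\mathbb R^n$ through nested Hamilton–Jacobi–Bellman (HJB) equations. In that theorem the competitors are stationary policies, $\sigma$ does not depend on the control, the coefficients are Lipschitz, and uniform exponential ergodicity is assumed. The same approach has been applied to switching diffusions [13] and to zero-sum games [10]. For Markov decision chains, existence goes back to [3] and [7]. Nonstationary competitors were treated by Hordijk and Yushkevich [11] for Borel models in discrete time, and by Prieto-Rumeau [21] for continuous-time chains. Diffusions with controlled covariance and measurable coefficients are studied in [5], [6] and [8], under other criteria. We know of no earlier Blackwell optimality theorem for controlled covariance in dimension greater than one.

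Theorems 5.1 and 5.2 and Corollary 5.1 below go beyond [12] in three respects.

1. Optimality holds against **all admissible controls**, including history-dependent and relaxed ones, and all optimal controls in this class are characterized.
2. The **covariance may be controlled**, in every dimension. The optimal policy is still stationary and nonrandomized, and no convexity is assumed.
3. The data need only be **Borel and locally bounded** in the state. Ellipticity is only locally uniform, and the Lyapunov condition is the only stability hypothesis.

There are two qualifications. First, the closed-loop equation of a stationary policy may now have several weak solutions. Our theorem selects an optimal one, and this cannot be avoided (Remark 5.2). In the setting of [12] the solution is unique. Second, we use one hypothesis that is not stated in [12], namely uniform integrability of the positive part of the reward. It holds for all rewards bounded above and, for Lipschitz coefficients, for all rewards of polynomial growth. Example 6.3 shows that our existence theorem is false without it.

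The method of [12] relies on classical solutions of the HJB equations, which are not available here. We work instead with nested compact sets of control laws, as in Krylov's selection method [15] and the compactification method of [9]. As in [11], a competitor is examined at the first order at which it incurs a loss.

Section 2 describes the model. Section 3 constructs the Laurent series of the optimal reward, and Section 4 derives the HJB equations for its coefficients. The main theorems are proved in Section 5. Section 6 contains examples, and Section 7 some final remarks.

We write $B_\rho(z)$ for an open ball, $B_R:=B_R(0)$, and $|\Gamma|$ for Lebesgue measure. The indicator of $\{|x|>R\}$ is $\zeta_R$. The letter $C$ denotes constants that may change from line to line.

## 2. The model and the optimality criteria

The controlled system is
$$dx(t)=b(x(t),u(t))\,dt+\sigma(x(t),u(t))\,dW(t),\qquad x(0)=x\in\mathbb R^n, \tag{2.1}$$
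where $W$ is a finite-dimensional Brownian motion and $u(t)\in U$. Call a function on $\mathbb R^n\times U$ *regular* if it is Borel in $x$, continuous in $u$, and bounded on each $B_R\times U$. Put $a:=\sigma\sigma^\top$ and
$$L^u\phi(x):=\phi_x(x)b(x,u)+\tfrac12\operatorname{tr}(\phi_{xx}(x)a(x,u)).$$

**Assumption 2.1.** (a) $U$ is a compact metric space, and $b$ and $\sigma$ are regular.

(b) For each $R$ there is $\gamma_R>0$ such that $a\ge\gamma_RI$ on $B_R\times U$.

### 2.1. Admissible controls

We use the weak relaxed formulation of [9]. Let $\mathcal U$ be the compact metrizable space of measures $q(t,du)\,dt$ on $[0,\infty)\times U$, where each $q(t)$ is a probability on $U$. Let $\Omega:=C([0,\infty);\mathbb R^n)\times\mathcal U$, with canonical filtration $(\mathcal F_t)$ and a progressively measurable version of $q(t)$. We write $v(x,q):=\int v(x,u)\,q(du)$, and define $L^q$ in the same way.

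An *admissible control* from $x$ is a probability $P$ on $\Omega$ under which $x(0)=x$ and
$$\phi(x(t))-\int_0^tL^{q(s)}\phi(x(s))\,ds$$
is a martingale for every $\phi\in C_c^\infty(\mathbb R^n)$. Every weak solution of (2.1) with a nonanticipative $u(\cdot)$ gives such a law, with $q(t)=\delta_{u(t)}$.

Let $\mathcal P$ be the set of all admissible controls, with the weak topology, and let $x_P$ be the initial state of $P$. For $\mathcal Q\subset\mathcal P$ put $\mathcal Q(x):=\{P\in\mathcal Q:x_P=x\}$. We call $\mathcal Q$ *bounded* if its initial states form a bounded set. Expectation under $P$ is written $E^P$, or $E$.

Let $\mathbb F$ be the set of *stationary policies*, that is, Borel maps $f:\mathbb R^n\to U$. Let $\mathcal S^f$ consist of the $P\in\mathcal P$ for which $q(t)=\delta_{f(x(t))}$ holds $dt\otimes P$-a.e. These are the laws of the weak solutions of (2.1) with $u(t)=f(x(t))$.

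A *selection* of $\mathcal Q$ is a Borel map $y\mapsto Q_y\in\mathcal Q(y)$. For a bounded stopping time $\tau$, let $P^\tau$ be the regular conditional law of $(x(\tau+\cdot),q(\tau+\cdot))$ given $\mathcal F_\tau$. Let $P\otimes_\tau Q$ be the law that follows $P$ until $\tau$ and $Q_{x(\tau)}$ afterwards. For $P\in\mathcal P$ and a selection $Q$ of $\mathcal P$, it is standard that $P^\tau\in\mathcal P(x(\tau))$ a.s. and $P\otimes_\tau Q\in\mathcal P$; see [9] and [24, Section 6.1].

### 2.2. Stability and compactness

**Assumption 2.2.** There are $w\in C^2(\mathbb R^n)$ and constants $c,d>0$ such that $w\ge1$, $w(x)\to\infty$ as $|x|\to\infty$, and $L^uw\le-cw+d$ for all $u\in U$.

For $v$ on $\mathbb R^n\times U$, set
$$\|v\|_w:=\sup_{x,u}\frac{|v(x,u)|}{w(x)},\qquad V_\alpha(P,v):=E^P\int_0^\infty e^{-\alpha t}v(x(t),q(t))\,dt .$$
Let $\tau_B$ be the exit time from a ball $B$, and let $\tau_R:=\tau_{B_R}$. For $P\in\mathcal P(x)$ and bounded stopping times $\tau$, Itô's formula, localization and Fatou's lemma give
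$$Ew(x(t))\le e^{-ct}w(x)+d/c, \tag{2.2}$$
$$Ew(x(\tau))+cE\int_0^\tau w(x(t))\,dt\le w(x)+dE\tau. \tag{2.3}$$
Consequently,
$$P(\tau_R\le T)\le\frac{w(x)+dT}{\inf_{|y|\ge R}w(y)}, \tag{2.4}$$
$$V_\alpha(P,|v|)\le c^{-1}\|v\|_w\,(w(x)+d/\alpha). \tag{2.5}$$

We shall use the estimates of Krylov and Krylov–Safonov in the following form.

**Lemma 2.1.** *For each $R$ there are $C_R,\nu_R,p_R>0$ with the following properties. Let $B=B_\rho(z)\subset B_R$, let $\Gamma\subset B$ be Borel, and let $P\in\mathcal P(x)$. Then*
$$E\int_0^{\tau_B}1_\Gamma(x(t))\,dt\le C_R\,\rho^2(|\Gamma|/|B|)^{1/n}. \tag{2.6}$$
*If $|x-z|\le\rho/2$, then*
$$E\int_0^{\tau_B}1_\Gamma(x(t))\,dt\ge C_R^{-1}\rho^2(|\Gamma|/|B|)^{\nu_R}. \tag{2.7}$$
*If in addition $\Gamma$ is compact and $|\Gamma|\ge|B|/3$, then $\Gamma$ is hit before $\tau_B$ with probability at least $p_R$.*

*Proof.* Under $P$, the state is an Itô process with drift $b(x(t),q(t))$ and covariance $a(x(t),q(t))$. Replace these by $0$ and $I$ after $\tau_B$. Then (2.6) is [17, Theorem 1.1] and (2.7) is [18, Theorem 4.1]. Neither result requires the Markov property. For $n=1$, (2.6) is elementary, and (2.7) follows by adjoining an independent Brownian coordinate.

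Conditioning at the hitting time and using (2.6) bounds the left side of (2.7) by $C_R\rho^2$ times the hitting probability. This proves the last claim. ∎

Taking large balls, we see that for every $P\in\mathcal P$ and every Borel set $\Gamma$,
$$V_1(P,1_\Gamma)=0\iff|\Gamma|=0. \tag{2.8}$$

For $f\in\mathbb F$ let $\chi_f(x,u):=\operatorname{dist}(u,f(x))$. This function is bounded and regular, and $\mathcal S^f=\{P\in\mathcal P:V_1(P,\chi_f)=0\}$.

**Lemma 2.2.** (a) *$\mathcal P$ is closed, and its bounded closed subsets are compact.*

(b) *If $v$ is bounded and regular, then $V_\alpha(\cdot,v)$ is continuous on $\mathcal P$.*

(c) *For each $f\in\mathbb F$, the set $\mathcal S^f$ is closed, and $\mathcal S^f(x)\ne\emptyset$ for all $x$.*

*Proof.* A bounded sequence $(P_j)$ in $\mathcal P$ is tight, by (2.4), local boundedness of the coefficients and compactness of $\mathcal U$. Suppose that $P_j\to P$. We claim that
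$$E^{P_j}\Big[\xi\int_s^tv(x(\theta),q(\theta))\,d\theta\Big]\to E^P\Big[\xi\int_s^tv(x(\theta),q(\theta))\,d\theta\Big]$$
for bounded continuous $\xi$ on $\Omega$ and bounded regular $v$.

This is clear for jointly continuous $v$. In general, apply Lusin's theorem to $x\mapsto v(x,\cdot)\in C(U)$, and then Tietze's theorem. For $\eta>0$ we obtain an open set $O$ with $|O|<\eta$, and a jointly continuous function, bounded by $\sup|v|$, that equals $v$ outside $O\times U$. By (2.6),
$$E^{P_j}\int_0^t1_O(x(\theta))\,d\theta\le t\sup_iP_i(\tau_R\le t)+C(R)\eta^{1/n}.$$
The integral is lower semicontinuous on $\Omega$, so the bound also holds under $P$. Letting $\eta\to0$ and then $R\to\infty$ proves the claim. The claim gives (b), and with $v(x,u)=L^u\phi(x)$ it gives (a).

The set $\mathcal S^f$ is closed by (b). Replace $b(x,f(x))$ and $a(x,f(x))$ by $0$ and $I$ outside $B_j$. An equation with bounded Borel coefficients and uniformly elliptic covariance has a weak solution [16, Section 2.6]. Let $P_j$ be the law of such a solution from $x$, together with $q(t)=\delta_{f(x(t))}$. Estimates (2.4) and (2.6) hold for $P_j$ once $j\ge R$. Hence the preceding argument produces a limit point in $\mathcal S^f(x)$. ∎

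### 2.3. Optimization problems

**Definition 2.1.** For $\mathcal Q\subset\mathcal P$, let $\mathcal R(\mathcal Q)$ be the set of regular $v$ such that $\|v\|_w<\infty$ and
$$V_1(P,v^+\zeta_R)\to0\quad\text{as }R\to\infty,\text{ uniformly on bounded subsets of }\mathcal Q.$$

The set $\mathcal R(\mathcal Q)$ is a convex cone that contains all bounded regular functions. For $v\in\mathcal R(\mathcal Q)$ and $0<\alpha\le1$, the map $V_\alpha(\cdot,v)$ is *upper semicontinuous* on $\mathcal Q$. Indeed, $V_\alpha(\cdot,v^-)$ is an increasing limit of continuous maps, by Lemma 2.2(b). The map $V_\alpha(\cdot,v^+)$ is a uniform limit of continuous maps on bounded sets, because
$$V_\alpha(P,v^+\zeta_R)\le e^TV_1(P,v^+\zeta_R)+C\alpha^{-1}e^{-\alpha T}w(x_P)\quad\text{for all }T.$$

**Assumption 2.3.** The reward rate $r$ belongs to $\mathcal R(\mathcal P)$.

**Remark 2.1.** Let $r$ be regular with $\|r\|_w<\infty$. Suppose that $\sup_ur^+(x,u)=o(\tilde w(x))$ as $|x|\to\infty$, where $\tilde w\ge1$ is a $C^2$ function with $L^u\tilde w\le C\tilde w$ for all $u$. Then Assumption 2.3 holds: use $E\tilde w(x(t))\le e^{Ct}\tilde w(x)$ for $t\le T$, and (2.2) for $t>T$. This covers each of the following cases:

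- $r$ is bounded above, or more generally $r^+=o(w)$ (take $\tilde w=w$);
- $b$ and $\sigma$ have linear growth and $r^+$ has polynomial growth (take $\tilde w=(1+|x|^2)^p$);
- $|w_x\sigma|\le Cw$ (take $\tilde w=w^2$).

Assumptions 2.1–2.3 are in force through Section 5. We abbreviate $V_\alpha(P):=V_\alpha(P,r)$.

**Definition 2.2.** Let $m\ge-1$ be an integer. A control $P\in\mathcal P(x)$ is *$m$-discount optimal* if
$$\liminf_{\alpha\downarrow0}\alpha^{-m}[V_\alpha(P)-V_\alpha(P')]\ge0\quad\text{for every }P'\in\mathcal P(x).$$
It is *Blackwell optimal* if for every $P'\in\mathcal P(x)$ there is $\alpha^*>0$ such that $V_\alpha(P)\ge V_\alpha(P')$ for $0<\alpha<\alpha^*$.

## 3. The Laurent series

We obtain the coefficients of the series by solving a sequence of average reward problems, each posed on the solutions of the preceding one. These sets of solutions have the following structure.

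**Definition 3.1.** A closed set $\mathcal Q\subset\mathcal P$ is *stable* if every $\mathcal Q(x)$ is nonempty and, for every $P\in\mathcal Q$, bounded stopping time $\tau$ and selection $Q$ of $\mathcal Q$,
$$P^\tau\in\mathcal Q\ \text{ a.s.}\qquad\text{and}\qquad P\otimes_\tau Q\in\mathcal Q.$$

Thus $\mathcal P$ is stable. By compactness, so is the intersection of a decreasing sequence of stable sets. An upper semicontinuous function on a stable set attains its maximum on each $\mathcal Q(x)$, and there is a selection of maximizers. This follows from [2, Proposition 7.33], applied on compact sets of initial states.

**Lemma 3.1.** *Let $\mathcal Q$ be stable, $v\in\mathcal R(\mathcal Q)$ and $0<\alpha\le1$. Put $J_\alpha(x):=\max_{P\in\mathcal Q(x)}V_\alpha(P,v)$.*

(a) *For $P\in\mathcal Q(x)$ and bounded stopping times $\tau$,*
$$J_\alpha(x)\ge E\Big[\int_0^\tau e^{-\alpha t}v(x(t),q(t))\,dt+e^{-\alpha\tau}J_\alpha(x(\tau))\Big], \tag{3.1}$$
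*with equality if $P$ is a maximizer.*

(b) *The family $(J_\alpha)_{0<\alpha\le1}$ is locally equicontinuous. There is $K\ge1$, independent of $\mathcal Q$, $v$ and $\alpha$, such that*
$$\alpha|J_\alpha(0)|+\|J_\alpha-J_\alpha(0)\|_w\le K\|v\|_w. \tag{3.2}$$

(c) *The maximizers form a stable set.*

*Proof.* (a) The function $J_\alpha$ is upper semicontinuous, hence Borel. Let $Q$ be a selection of maximizers. The right side of (3.1) equals $V_\alpha(P\otimes_\tau Q,v)$, which is at most $J_\alpha(x)$. It is at least $V_\alpha(P,v)$, because $V_\alpha(P^\tau,v)\le J_\alpha(x(\tau))$ a.s. If $P$ is a maximizer, both inequalities are equalities. In that case $P\otimes_\tau Q$ and almost every $P^\tau$ are maximizers too.

(b) We may assume $\|v\|_w\le1$. By (2.5), $\alpha|J_\alpha|\le Cw$. Let $P$ be a maximizer from $x$, and let $\tau$ be a stopping time with $E\int_0^\tau w(x(t))\,dt<\infty$ and $|x(\tau)|\le R$. Apply (a) to $\tau\wedge T$ and let $T\to\infty$. Since $e^{-\alpha T}E|J_\alpha(x(T))|\to0$, equality holds in (3.1) for $\tau$. From $1-e^{-\alpha\tau}\le\alpha\tau$ we get
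$$|J_\alpha(x)-EJ_\alpha(x(\tau))|\le C(R)\,E\int_0^\tau w(x(t))\,dt. \tag{3.3}$$

Let $B=B_\rho(z)\subset B_R$, and let $\mu$ be a median of $J_\alpha$ on $B$ for Lebesgue measure. Choose a compact set $\Gamma\subset B\cap\{J_\alpha\le\mu\}$ with $|\Gamma|\ge|B|/3$. Stop on hitting $\Gamma$ or leaving $B$. For $|x-z|\le\rho/2$, Lemma 2.1 and (3.3) give
$$J_\alpha(x)\le p_R\mu+(1-p_R)\sup_{\bar B}J_\alpha+C(R)\rho^2.$$
The set $\{J_\alpha\ge\mu\}$ gives the corresponding lower bound. Therefore
$$\operatorname{osc}_{\bar B_{\rho/2}(z)}J_\alpha\le(1-p_R)\operatorname{osc}_{\bar B_\rho(z)}J_\alpha+C(R)\rho^2. \tag{3.4}$$

Now fix $\rho$ so large that $cw\ge2d$ outside $B_{\rho/2}$, and let $\tau$ be the hitting time of $\bar B_{\rho/2}$. By (2.3), $E\int_0^\tau w(x(t))\,dt\le2w(x)/c$. Hence (3.3) gives, for every $x$,
$$\inf_{\bar B_{\rho/2}}J_\alpha-Cw(x)\le J_\alpha(x)\le\sup_{\bar B_{\rho/2}}J_\alpha+Cw(x).$$
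In particular, $\operatorname{osc}_{\bar B_\rho}J_\alpha\le\operatorname{osc}_{\bar B_{\rho/2}}J_\alpha+C$. Inserting this in (3.4) bounds $\operatorname{osc}_{\bar B_{\rho/2}}J_\alpha$, and (3.2) follows. None of the constants depends on $\mathcal Q$, $v$ or $\alpha$. Iterating (3.4) on shrinking balls gives local equicontinuity.

(c) The set of maximizers is closed, since $J_\alpha$ is continuous and $V_\alpha(\cdot,v)$ is upper semicontinuous. The other properties were proved in (a). ∎

**Proposition 3.1.** *Let $\mathcal Q$ be stable and $v\in\mathcal R(\mathcal Q)$. There are $g\in\mathbb R$ and a continuous $h$, with $|g|+\|h\|_w\le K\|v\|_w$, such that the following hold.*

(a) *The process $M(t):=h(x(t))+\int_0^t[v(x(s),q(s))-g]\,ds$ is a supermartingale under every $P\in\mathcal Q$.*

(b) *The set $\mathcal Q'$ of those $P\in\mathcal Q$ under which $M$ is a martingale is stable.*

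(c) *$h\in\mathcal R(\mathcal Q)$ and $-h\in\mathcal R(\mathcal Q')$.*

*Proof.* Put $g_\alpha:=\alpha J_\alpha(0)$ and $h_\alpha:=J_\alpha-J_\alpha(0)$. By Lemma 3.1(b), along some sequence $\alpha_j\downarrow0$ we have $g_{\alpha_j}\to g$, and $h_{\alpha_j}\to h$ locally uniformly. For $P\in\mathcal Q(x)$, (3.1) becomes
$$h_\alpha(x)\ge E\Big[\int_0^te^{-\alpha s}[v(x(s),q(s))-g_\alpha]\,ds+e^{-\alpha t}h_\alpha(x(t))\Big], \tag{3.5}$$
with equality for maximizers. Dominated convergence gives $EM(t)\le h(x)$. Applying this to the conditional laws $P^s$ proves (a).

We next show that the continuous function $H:=\sup_{0<\alpha\le1}h_\alpha^+$ belongs to $\mathcal R(\mathcal Q)$. Let $\psi_R(y):=\max_{Q\in\mathcal Q(y)}V_1(Q,v^+\zeta_R)$, which tends to $0$ locally uniformly as $R\to\infty$. Equality in (3.5) at time $S$, together with (2.2), gives
$$H(y)\le Ce^{-cS}w(y)+C(S,R)+e^S\psi_R(y).$$
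For $P\in\mathcal Q(x)$, Lemma 3.1(a) gives $e^{-t}E\psi_R(x(t))\le\psi_R(x)$. Splitting the time integral at $S$, we obtain
$$V_1(P,H\zeta_{R'})\le C(e^{-S}+e^{-cS})w(x)+C(S,R)P(\tau_{R'}\le S)+Se^S\psi_R(x).$$
Let $R'$, then $R$, then $S$ tend to infinity. This proves $H\in\mathcal R(\mathcal Q)$, and so $h\in\mathcal R(\mathcal Q)$.

For $P\in\mathcal Q(x)$, the function $t\mapsto E[M(0)-M(t)]$ is nonnegative and nondecreasing, and
$$\int_0^\infty e^{-t}E[M(0)-M(t)]\,dt=h(x)-V_1(P,v-g+h).$$
Thus $V_1(P,v-g+h)\le h(x)$, with equality exactly when $P\in\mathcal Q'$.

To see that equality is attained, let $P_j\in\mathcal Q(x)$ maximize $V_{\alpha_j}(\cdot,v)$. We may assume that $P_j\to P\in\mathcal Q(x)$. Integrating the equality in (3.5) against $(1-\alpha_j)e^{-(1-\alpha_j)t}dt$ gives, for each fixed $R$,
$$\begin{aligned}h_{\alpha_j}(x)&=V_1\big(P_j,\,v-g_{\alpha_j}+(1-\alpha_j)h_{\alpha_j}\big)\\&\le V_1\big(P_j,\,v-g+h(1-\zeta_R)\big)+V_1(P_j,H\zeta_R)+o(1).\end{aligned}$$
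Let $j\to\infty$, using upper semicontinuity, and then let $R\to\infty$. We get $h(x)\le V_1(P,v-g+h)$. Hence $\mathcal Q'$ is the set of maximizers of $V_1(\cdot,v-g+h)$, and (b) follows from Lemma 3.1(c).

On $\mathcal Q'$ we have $V_1(P,h^-)=V_1(P,v-g+h^+)-h(x_P)$, which is upper semicontinuous in $P$. By Lemma 2.2(b), the maps $V_1(\cdot,h^-\zeta_R)$ are also upper semicontinuous on $\mathcal Q'$. They decrease to $0$, so by Dini's theorem they do so uniformly on compact sets. This proves $-h\in\mathcal R(\mathcal Q')$. ∎

We now iterate. Set $\mathcal P_{-1}:=\mathcal P$. Proposition 3.1 for $(\mathcal P_{-1},r)$ gives $g$, $\tilde h^0$ and a stable set $\mathcal P_0$. For $k\ge0$, the proposition for $(\mathcal P_k,-\tilde h^k)$ gives $g_{k+1}$, $\tilde h^{k+1}$ and $\mathcal P_{k+1}$. Define
$$h^k:=\tilde h^k+g_{k+1},\qquad v^0:=r-g,\qquad v^{k+1}:=-h^k,$$
$$M^k(t):=h^k(x(t))+\int_0^tv^k(x(s),q(s))\,ds .$$
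Then $M^k$ is a continuous supermartingale under every $P\in\mathcal P_{k-1}$, and
$$\mathcal P_k=\{P\in\mathcal P:\ M^0,\dots,M^k\text{ are }P\text{-martingales}\}. \tag{3.6}$$
Moreover,
$$v^k,\,h^k\in\mathcal R(\mathcal P_{k-1}),\qquad\|h^k\|_w\le2K^{k+2}\|r\|_w. \tag{3.7}$$
The set $\mathcal P_\infty:=\bigcap_k\mathcal P_k$ is stable. In particular, $\mathcal P_\infty(x)\neq\emptyset$ for every $x$.

For $P\in\mathcal P_{k-1}(x)$ define the *loss of order $k$* and its discounted version by
$$\Delta_P^k(t):=E[M^k(0)-M^k(t)],\qquad D_\alpha^k(P):=\alpha\int_0^\infty e^{-\alpha t}\Delta_P^k(t)\,dt.$$
The function $\Delta_P^k$ is nonnegative and nondecreasing. Hence $D_\alpha^k(P)\uparrow\Delta_P^k(\infty)$ as $\alpha\downarrow0$, and $D^k_\alpha(P)=0$ exactly when $P\in\mathcal P_k$. Fubini's theorem gives
$$V_\alpha(P,v^k)=h^k(x)-D_\alpha^k(P)+\alpha V_\alpha(P,v^{k+1}). \tag{3.8}$$
Thus $D^k_\alpha(P)=h^k(x_P)-V_\alpha(P,v^k+\alpha h^k)$. By (3.7), $D_\alpha^k$ is lower semicontinuous on $\mathcal P_{k-1}$ for $0<\alpha\le1$.

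**Theorem 3.1.** *For $0<\alpha<1/K$, the series*
$$\Lambda_\alpha:=\frac g\alpha+\sum_{k=0}^\infty\alpha^kh^k$$
*converges in the $w$-norm. If $m\ge-1$ and $P\in\mathcal P_m(x)$, then*
$$V_\alpha(P)=\frac g\alpha+\sum_{k=0}^m\alpha^kh^k(x)+\alpha^{m+1}V_\alpha(P,v^{m+1}). \tag{3.9}$$
*If $P\in\mathcal P_\infty(x)$, then $V_\alpha(P)=\Lambda_\alpha(x)$ for $0<\alpha<1/K$.*

*Proof.* Convergence follows from (3.7). Identity (3.9) is immediate for $m=-1$, and follows by induction from (3.8). For $\alpha<1/K$, its last term tends to $0$ as $m\to\infty$, by (2.5) and (3.7). ∎

## 4. The nested average reward HJB equations

Say that $h$ is *twice differentiable at $x$* if $h(y)=\pi_x(y)+o(|y-x|^2)$ for a polynomial $\pi_x$ of degree at most two. In that case, $h_x(x)$ and $h_{xx}(x)$ denote the gradient and Hessian of $\pi_x$ at $x$.

**Lemma 4.1.** *Each $h^k$ is twice differentiable almost everywhere.*

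*Proof.* Write $h=h^k$, and let $\phi\in C^2$ touch $h$ from above at $x\in B_R$. Take $P\in\mathcal P_k(x)$ and $\tau:=1\wedge\tau_{B_\rho(x)}$, with $\rho$ small. Since $M^k$ is a martingale,
$$E\int_0^\tau\big[L^{q(t)}\phi(x(t))+v^k(x(t),q(t))\big]dt\ge0.$$
Let $\rho\to0$. With constants $\lambda\in(0,1)$ and $C$ depending on $R$ and $k$, we find that $h$ satisfies
$$\max_{\lambda I\le A\le\lambda^{-1}I}\operatorname{tr}(Ah_{xx})+C|h_x|\ge-C$$
in $B_R$, in the viscosity sense. The same is true of $-h$.

A continuous function that satisfies this inequality is touched from above, locally, by a quadratic polynomial at almost every point; see [25] and [4, Section 3]. Hence for almost every $x$ there is an affine function $l_x$ with $h(y)=l_x(y)+O(|y-x|^2)$.

The rest is a classical argument. Let $E_N$ be the compact set of $x\in\bar B_N$ such that $|h(y)-l_x(y)|\le N|y-x|^2$ whenever $|y-x|\le1$. These sets cover almost all of $\mathbb R^n$. For $x,x'\in E_N$ with $|x-x'|\le1/2$, we have $|l_x-l_{x'}|\le5N|x-x'|^2$ on $B_{|x-x'|}(x)$. Whitney's extension theorem [23, Chapter VI] therefore gives $\phi\in C^{1,1}$ whose first-order Taylor polynomial at each $x\in E_N$ is $l_x$.

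Near $E_N$ we have $|h(y)-\phi(y)|\le C\operatorname{dist}(y,E_N)^2$. This is $o(|y-x|^2)$ when $x$ is a density point of $E_N$. Finally, $\phi$ is twice differentiable almost everywhere, by Rademacher's theorem. ∎

Fix a Borel set of full measure on which all the $h^k$ are twice differentiable. Their derivatives are Borel there, being limits of difference quotients. Set the derivatives equal to zero elsewhere, and put
$$\ell^k(x,u):=-v^k(x,u)-L^uh^k(x).$$
Let $U^{-1}(x):=U$, and for $k\ge0$ let $U^k(x)$ be the set of minimizers of $\ell^k(x,\cdot)$ on $U^{k-1}(x)$. By the measurable maximum theorem [1, Theorem 18.19], each $U^k$ is a measurable multifunction with nonempty compact values and has a Borel selector. The *nested average reward HJB equations* are
$$g=\max_{u\in U}\,[r(x,u)+L^uh^0(x)], \tag{4.1}$$
$$h^m(x)=\max_{u\in U^m(x)}L^uh^{m+1}(x),\qquad m\ge0. \tag{4.2}$$

**Definition 4.1.** For $m\ge-1$, let $\mathbb F_m$ be the set of $f\in\mathbb F$ with $f(x)\in U^{m+1}(x)$ for almost every $x$. Let $\mathbb F_\infty:=\bigcap_m\mathbb F_m$.

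The set $U^\infty(x):=\bigcap_kU^k(x)$ is nonempty and compact. The function $\operatorname{dist}(u,U^\infty(x))=\lim_k\operatorname{dist}(u,U^k(x))$ is Borel in $x$. Thus $U^\infty$ has a Borel selector [1, Theorem 18.13], and
$$\mathbb F_\infty\ne\emptyset. \tag{4.3}$$

Itô's formula is not available for $h^k$, and the next lemma takes its place. Put
$$\theta_\varepsilon(t):=(t+\varepsilon)\wedge\inf\{s\ge t:|x(s)-x(t)|\ge1\}.$$
Limits as $\varepsilon\to0$ are taken along $\varepsilon=1/j$.

**Lemma 4.2.** *Let $k\ge0$ and $P\in\mathcal P_{k-1}$. For almost every $t$, almost surely,*
$$\lim_{\varepsilon\to0}\varepsilon^{-1}E\big[M^k(t)-M^k(\theta_\varepsilon(t))\mid\mathcal F_t\big]=\ell^k(x(t),q(t))\ge0. \tag{4.4}$$
*Moreover, for every $T$,*
$$E\int_0^T\ell^k(x(t),q(t))\,dt\le\Delta_P^k(T). \tag{4.5}$$

*Proof.* Let $\xi(s):=(a,b,v^k)(x(s),q(s))$. By (2.8), Lebesgue's differentiation theorem and Fubini's theorem, for almost every $t$ the following hold a.s.: $h^k$ is twice differentiable at $y:=x(t)$, and
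$$\varepsilon^{-1}\int_t^{t+\varepsilon}|\xi(s)-\xi(t)|\,ds\to0.$$
Fix such a $t$ and work under the conditional law given $\mathcal F_t$, so that $y$ and $\xi(t)$ are fixed. Write $\theta=\theta_\varepsilon(t)$.

The coefficients are bounded on $B_1(y)\times U$. Hence $E|x(\theta)-y|^2\le C\varepsilon$ and $E|x(\theta)-y|^4\le C\varepsilon^2$. For each $\eta>0$,
$$|h^k(z)-\pi_y(z)|\le\eta|z-y|^2+C(\eta,y)|z-y|^4\qquad(|z-y|\le1).$$
So replacing $h^k$ by $\pi_y$ changes the expectation in (4.4) by $o(\varepsilon)$. After this replacement, Dynkin's formula turns the quotient into
$$-\varepsilon^{-1}E\int_t^\theta\big[v^k(x(s),q(s))+L^{q(s)}\pi_y(x(s))\big]ds.$$
On each path, $\theta=t+\varepsilon$ for small $\varepsilon$. By bounded convergence, the limit is $\ell^k(x(t),q(t))$. It is nonnegative by optional sampling.

Optional sampling also gives $E^P[M^k(t)-M^k(\theta)]\le\Delta_P^k(t+\varepsilon)-\Delta_P^k(t)$. By Fatou's lemma, $E^P\ell^k(x(t),q(t))\le(\Delta_P^k)'(t)$ for almost every $t$. Since $\Delta^k_P$ is nondecreasing, integration gives (4.5). ∎

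The following is a version of Krylov's selection theorem [15].

**Lemma 4.3.** *Let $\mathcal Q$ be stable and $f\in\mathbb F$. Suppose that $\mathcal Q(x)\cap\mathcal S^f\ne\emptyset$ for all $x$. Then $\mathcal Q\cap\mathcal S^f$ has a selection $(Q_x)$ that is continuous in $x$ and forms a time-homogeneous strong Markov family.*

*Proof.* The set $\mathcal Q\cap\mathcal S^f$ consists of the maximizers of $V_1(\cdot,-\chi_f)$ on $\mathcal Q$, so it is stable. Enumerate the pairs $(\alpha,\phi)$, with $\alpha\in(0,1]$ rational and $\phi$ in a countable dense subset of $C_0(\mathbb R^n)$. Maximize the functionals $V_\alpha(\cdot,\phi)$ one after another. By Lemma 3.1(c) we obtain decreasing stable sets, whose intersection $\mathcal Q^*$ is stable.

By uniqueness of Laplace transforms, all members of $\mathcal Q^*(x)$ give $x(t)$ the same law $p_t(x,\cdot)$. By stability under conditioning, each of them makes the state a Markov process with transition function $p$. Since the state path determines $q$, the set $\mathcal Q^*(x)$ is a singleton. Closedness and compactness give continuity in $x$, and conditioning at stopping times gives the strong Markov property. ∎

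Part (c) of the next theorem says that every policy attaining the maxima in the HJB equations has a solution along which $M^0,\dots,M^k$ are martingales simultaneously. For a single linear equation, a related analytic fact is Jensen's identification of viscosity solutions with limits of solutions of regularized equations [14].

**Theorem 4.1.** *For every $k\ge0$ the following hold.*

(a) *$\min_{u\in U^{k-1}(x)}\ell^k(x,u)=0$ for almost every $x$. Thus (4.1) and (4.2) hold almost everywhere.*

(b) *If $P\in\mathcal P_k$, then $q(t)$ is concentrated on $U^k(x(t))$, $dt\otimes P$-a.e.*

(c) *If $f\in\mathbb F$ and $f(x)\in U^k(x)$ for almost every $x$, then $\mathcal P_k(x)\cap\mathcal S^f\ne\emptyset$ for every $x$.*

*Proof.* For $k=-1$, statement (b) is trivial and (c) is Lemma 2.2(c). Assume (b) and (c) for $k-1$.

*Step 1: proof of* (a) *and* (b). Let $f_0$ be a Borel selector of $U^k$, so that $\ell_*(x):=\ell^k(x,f_0(x))$ is the minimum in (a). By the induction hypothesis, $\mathcal P_{k-1}\cap\mathcal S^{f_0}$ is nonempty. Applying (4.4) and (2.8) to one of its members gives $\ell_*\ge0$ almost everywhere.

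Now let $P\in\mathcal P_k$. By (4.4), (4.5), statement (b) for $k-1$, and (2.8),
$$0=\ell^k(x(t),q(t))\ge\ell_*(x(t))\ge0\qquad dt\otimes P\text{-a.e.}$$
This proves (b). Since $\mathcal P_k$ is nonempty, (2.8) also gives (a).

*Step 2: short runs of $f$ lose little.* Let $f$ be as in (c). By (a), $\ell^k(y,f(y))=0$ for almost every $y$. By the induction hypothesis and Lemma 4.3, there is a Markov selection $Q$ of $\mathcal P_{k-1}\cap\mathcal S^f$. Define the nonnegative Borel functions
$$e_\varepsilon(y):=\varepsilon^{-1}E^{Q_y}\big[M^k(0)-M^k(\theta_\varepsilon(0))\big].$$
Under $Q_0$, the quotient in (4.4) equals $e_\varepsilon(x(t))$. Hence Lemma 4.2 and (2.8) show that $e_\varepsilon\to0$ almost everywhere.

Fix $x$, $T>0$, $R>|x|$ and $\eta>0$. By Egorov's theorem and local boundedness of the coefficients, there are $\varepsilon\le1$ and a compact set $G\subset B_R$ with $|B_R\setminus G|\le\eta$ and
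$$e_\varepsilon(y)\le\eta,\qquad E^{Q_y}\theta_\varepsilon(0)\ge\varepsilon/2\qquad\text{for all }y\in G. \tag{4.6}$$

*Step 3: an approximate solution.* Let $Q'$ be a selection of $\mathcal P_k$. We use $Q'$ until the state is in $G$, then $Q$ for one short run, and repeat. Formally, set $T_0:=0$ and
$$S_i:=\inf\{t\ge T_{i-1}:x(t)\in G\text{ or }t\ge T\},\qquad T_i:=\begin{cases}\theta_\varepsilon(S_i)&\text{if }S_i<T,\\S_i&\text{otherwise.}\end{cases}$$
These stopping times are at most $T+1$. Define
$$P_0:=Q'_x,\qquad P_i:=(P_{i-1}\otimes_{S_i}Q)\otimes_{T_i}Q'.$$
Both $Q$ and $Q'$ are selections of $\mathcal P_{k-1}$, so $P_N\in\mathcal P_{k-1}(x)$ for every $N$. By (4.6),
$$\frac\varepsilon2\sum_{i=1}^NP_N(S_i<T)\le E^{P_N}\sum_{i=1}^N(T_i-S_i)\le T+1. \tag{4.7}$$
Under $P_N$, the increments of $M^k$ over the intervals $[T_{i-1},S_i]$, $i\le N$, and after $T_N$ have mean zero. Therefore
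$$D_1^k(P_N)\le\Delta_{P_N}^k(\infty)=\sum_{i=1}^N\varepsilon E^{P_N}\big[e_\varepsilon(x(S_i));\,S_i<T\big]\le2\eta(T+1). \tag{4.8}$$

On $\{S_N\ge T\}$, for almost every $t<T$, either $q(t)=\delta_{f(x(t))}$ or $x(t)\notin G$. Also, (4.7) gives $P_N(S_N<T)\le2(T+1)/(\varepsilon N)$. Using (2.6), we conclude that
$$V_1(P_N,\chi_f)\le\operatorname{diam}(U)\Big[e^{-T}+P_N(\tau_R\le T)+C(R)\eta^{1/n}+\frac{2(T+1)}{\varepsilon N}\Big]. \tag{4.9}$$

*Step 4: conclusion.* Choose $T$, $R$, $\eta$ and $N$, in that order. By (2.4), (4.8) and (4.9), the nonnegative function $D_1^k+V_1(\cdot,\chi_f)$ has infimum zero on the compact set $\mathcal P_{k-1}(x)$. It is lower semicontinuous, so it vanishes at some $P$. This $P$ belongs to $\mathcal P_k(x)\cap\mathcal S^f$. ∎

## 5. Blackwell optimality

The discounted reward of a nonstationary control need not have a Laurent expansion, so a lexicographic comparison of coefficients is not possible. Moreover, a finite loss of order $k$ has the same size as the a priori bound for the last term of (3.8). We must show that this term cannot offset the loss.

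We use the following observation. Let $P\in\mathcal P$, let $v$ be regular with $\|v\|_w<\infty$, and let $0<\alpha<\beta$. Fubini's theorem gives
$$V_\alpha(P,v)-V_\beta(P,v)=(\beta-\alpha)\int_0^\infty e^{-\alpha t}\,E^PV_\beta(P^t,v)\,dt.$$
Multiplying by $\alpha$ and letting $\alpha\downarrow0$, we get
$$\limsup_{\alpha\downarrow0}\alpha V_\alpha(P,v)\le\limsup_{t\to\infty}\beta\,E^PV_\beta(P^t,v). \tag{5.1}$$

**Proposition 5.1.** *If $k\ge0$ and $P\in\mathcal P_{k-1}(x)\setminus\mathcal P_k$, then*
$$\liminf_{\alpha\downarrow0}\alpha^{-k}[\Lambda_\alpha(x)-V_\alpha(P)]\ge\Delta_P^k(\infty)\in(0,\infty].$$

*Proof.* By (3.8) and (3.9),
$$\alpha^{-k}[\Lambda_\alpha(x)-V_\alpha(P)]=D_\alpha^k(P)-\alpha V_\alpha(P,v^{k+1})+O(\alpha).$$
The first term on the right tends to $\Delta_P^k(\infty)>0$, and the second is bounded. This settles the case $\Delta_P^k(\infty)=\infty$. Suppose now that $\Delta_P^k(\infty)<\infty$. It suffices to prove
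$$\limsup_{\alpha\downarrow0}\alpha V_\alpha(P,v^{k+1})\le0. \tag{5.2}$$

There is a constant $C_0$, independent of $\beta\in(0,1]$, such that
$$V_\beta(Q,v^{k+1})<C_0w(x_Q)\quad\text{whenever }Q\in\mathcal P_k\text{ or }\beta w(x_Q)\ge1. \tag{5.3}$$
In the first case this follows from (3.8) at order $k+1$, the inequality $D_\beta^{k+1}\ge0$, and (2.5). In the second case it follows directly from (2.5).

Fix $\beta$, and for $Q\in\mathcal P_{k-1}$ define
$$\begin{aligned}\Phi(Q)&:=\beta V_\beta(Q,v^{k+1})-D_\beta^k(Q)-C_0\beta w(x_Q)\\&\phantom{:}=V_\beta(Q,v^k)-h^k(x_Q)-C_0\beta w(x_Q).\end{aligned}$$
The second expression shows that $\Phi$ is upper semicontinuous. The first, with (5.3), shows that the closed set $\{\Phi\ge0\}$ is bounded and disjoint from $\mathcal P_k$. On this compact set, $\Phi$ is bounded above and the lower semicontinuous function $D_\beta^k$ is bounded away from zero. Hence there is $N_\beta<\infty$ such that
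$$\beta V_\beta(Q,v^{k+1})\le C_0\beta w(x_Q)+N_\beta D_\beta^k(Q)\quad\text{for all }Q\in\mathcal P_{k-1}. \tag{5.4}$$

Apply (5.4) to $Q=P^t$ and take expectations. We have
$$E^PD_\beta^k(P^t)=\beta\int_0^\infty e^{-\beta s}\big[\Delta_P^k(t+s)-\Delta_P^k(t)\big]ds\le\Delta_P^k(\infty)-\Delta_P^k(t),$$
which tends to $0$ as $t\to\infty$. By (5.1) and (2.2), the left side of (5.2) is at most $C_0\beta d/c$. Letting $\beta\to0$ proves (5.2). ∎

We can now describe all optimal controls. Recall the description (3.6) of $\mathcal P_k$.

**Theorem 5.1.** *Suppose that Assumptions 2.1–2.3 hold, and let $P\in\mathcal P(x)$.*

(i) *For $m\ge-1$, the control $P$ is $m$-discount optimal if and only if*
$$P\in\mathcal P_m\qquad\text{and}\qquad\lim_{\alpha\downarrow0}\alpha V_\alpha(P,v^{m+1})=0.$$
*In particular, every member of $\mathcal P_{m+1}$ is $m$-discount optimal.*

(ii) *The control $P$ is Blackwell optimal if and only if $P\in\mathcal P_\infty$. This holds if and only if $P$ is $m$-discount optimal for every $m\ge-1$.*

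*Proof.* Let $P'\in\mathcal P(x)$. If $P'\in\mathcal P_\infty$, then $V_\alpha(P')=\Lambda_\alpha(x)$ for small $\alpha$, by Theorem 3.1. Otherwise $V_\alpha(P')<\Lambda_\alpha(x)$ for all small $\alpha$, by Proposition 5.1. Since $\mathcal P_\infty(x)\neq\emptyset$, this proves the first equivalence in (ii). It also shows that $P$ is $m$-discount optimal exactly when
$$\Lambda_\alpha(x)-V_\alpha(P)=o(\alpha^m). \tag{5.5}$$

If $P\notin\mathcal P_m$, then Proposition 5.1 applies with some $k\le m$, and (5.5) fails. If $P\in\mathcal P_m$, then (3.9) gives
$$\alpha^{-m}[\Lambda_\alpha(x)-V_\alpha(P)]=-\alpha V_\alpha(P,v^{m+1})+O(\alpha).$$
This proves the equivalence in (i). For $P\in\mathcal P_{m+1}$, (3.8) and (2.5) show that $V_\alpha(P,v^{m+1})$ stays bounded as $\alpha\downarrow0$, so the criterion holds. The second equivalence in (ii) follows from (i). ∎

**Remark 5.1.** By (ii), $g,h^0,h^1,\dots$ are the Laurent coefficients of the reward of any Blackwell optimal control. Hence neither they nor the sets $\mathcal P_k$ and $\mathbb F_m$ depend on the subsequences chosen in Section 3.

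In the next statement, "$\infty$-discount optimal" means Blackwell optimal. The competitors are still all admissible controls.

**Theorem 5.2.** *Suppose that Assumptions 2.1–2.3 hold. For $f\in\mathbb F$ and $m\in\{-1,0,1,\dots,\infty\}$, the following are equivalent.*

(a) *$f\in\mathbb F_m$.*

(b) *There is a time-homogeneous strong Markov family $P_x\in\mathcal S^f(x)$, continuous in $x$, all of whose members are $m$-discount optimal.*

(c) *For some $x$, some $P\in\mathcal S^f(x)$ is $m$-discount optimal.*

*Proof.* Assume (a). If $m<\infty$, Theorem 4.1(c) gives $\mathcal P_{m+1}(x)\cap\mathcal S^f\ne\emptyset$ for all $x$. If $m=\infty$, the compact sets $\mathcal P_k(x)\cap\mathcal S^f$ are nonempty and decreasing, so $\mathcal P_\infty(x)\cap\mathcal S^f\ne\emptyset$. In both cases, Lemma 4.3 and Theorem 5.1 give (b). Clearly (b) implies (c).

Assume (c). It is enough to treat finite $m$. By Theorem 5.1, $P\in\mathcal P_m$ and $\alpha V_\alpha(P,v^{m+1})\to0$. Thus (3.8) and (2.5) give
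$$\alpha D_\alpha^{m+1}(P)\to0. \tag{5.6}$$
By Theorem 4.1(b) and (2.8), $f(y)\in U^m(y)$ for almost every $y$; this is trivial when $m=-1$.

Suppose that $f\notin\mathbb F_m$. By Theorem 4.1(a), there are $\eta>0$ and a Borel set $\Gamma$ of positive measure on which $\ell^{m+1}(y,f(y))\ge\eta$. Lemma 4.2 then gives
$$D_\alpha^{m+1}(P)\ge\eta V_\alpha(P,1_\Gamma).$$
The map $V_1(\cdot,1_\Gamma)$ is continuous and strictly positive on $\mathcal P$. So it is at least some $\kappa>0$ on the compact set $\{Q:w(x_Q)\le2(w(x)+d/c)\}$. By (2.2), $P^t$ belongs to this set with probability at least $1/2$. Applying (5.1) with $v=-1_\Gamma$ and $\beta=1$ gives $\liminf_{\alpha\downarrow0}\alpha V_\alpha(P,1_\Gamma)\ge\kappa/2$. This contradicts (5.6). ∎

**Corollary 5.1.** *Under Assumptions 2.1–2.3 there are a nonrandomized stationary policy $f$ and a strong Markov family $(P_x)$ of weak solutions of its closed-loop equation with the following property. For every $x$ and every admissible control $P'\in\mathcal P(x)$, there is $\alpha^*>0$ such that*
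$$V_\alpha(P_x)\ge V_\alpha(P')\qquad\text{for }0<\alpha<\alpha^*.$$
*In particular, each $P_x$ is $m$-discount optimal for every $m\ge-1$.*

*Proof.* Take $f\in\mathbb F_\infty$, which exists by (4.3), and apply Theorem 5.2. ∎

**Remark 5.2.** (i) If $\sigma$ is continuous and independent of $u$, or if $n\le2$, each $\mathcal S^f(x)$ is a singleton [24, Chapters 7 and 10]. Then $\mathbb F_m$ is exactly the set of $m$-discount optimal stationary policies, and $\mathbb F_\infty$ is the set of Blackwell optimal ones. By Corollary 5.1, a policy that is optimal against stationary competitors, as in [12], is then optimal against all admissible controls.

(ii) In general, a solution must be selected. For $n\ge3$, Nadirashvili [20] constructed a bounded, uniformly elliptic Borel covariance for which weak uniqueness fails. Add the drift $-x$ outside a large ball, and let $U$ be a single point. Nonuniqueness persists, and Assumptions 2.1 and 2.2 hold with $w=1+|x|^2$. By the argument of Lemma 4.3, two solutions from some $x$ give some $x(t)$ different laws. For a suitable bounded continuous $r$, their discounted rewards are different analytic functions of $\alpha>0$. They cannot both be Blackwell optimal.

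## 6. Examples

**Example 6.1** (*Control of the covariance at an arbitrarily high order*). Let $U=\{0,1\}$ and
$$dx_i(t)=-\tfrac i2x_i(t)\,dt+\sqrt{1+u(t)}\,dW_i(t),\qquad i=1,\dots,n. \tag{6.1}$$
Define $c_1,\dots,c_n$ by the partial fraction expansion
$$\varphi(\alpha):=\frac{\alpha^n}{(\alpha+1)\cdots(\alpha+n)}=1+\sum_{i=1}^n\frac{c_i}{\alpha+i},$$
and let $r(x,u):=-u-\sum_ic_ix_i^2$. Our assumptions hold with $w=1+|x|^2$, by Remark 2.1. Itô's formula for $x_i^2$ gives
$$V_\alpha(P)=-\sum_{i=1}^nc_i\frac{x_i^2+1/\alpha}{\alpha+i}-\varphi(\alpha)V_\alpha(P,u).$$
The first term is $\Lambda_\alpha(x)$, and $r+L^u\Lambda_\alpha-\alpha\Lambda_\alpha=-\varphi(\alpha)u$. Comparing coefficients, we find $\ell^k=0$ for $k<n$ and $\ell^n=u/n!$. The $h^k$ are polynomials, so Itô's formula shows that $\mathcal P_{n-1}=\mathcal P$, while $\mathcal P_n=\mathcal P_\infty$ consists of the controls with $u=0$ almost everywhere.

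Every control is therefore $(n-2)$-discount optimal, and $P$ is $(n-1)$-discount optimal exactly when $\alpha V_\alpha(P,u)\to0$. This holds for $u(t)=1_{[0,1]}(t)$ but not for $u\equiv1$. Thus, for $m=n-1$, the set of $m$-discount optimal controls lies strictly between $\mathcal P_{m+1}$ and $\mathcal P_m$.

**Example 6.2** (*The threshold depends on the competitor*). Take (6.1) with $n=1$, $U=[0,1]$ and $r=x^2-u^2$. Then
$$V_\alpha(P)=\frac{x^2+1/\alpha}{1+\alpha}+V_\alpha\Big(P,\frac u{1+\alpha}-u^2\Big).$$
The only $\alpha$-discount optimal control is $u\equiv1/(2+2\alpha)$. Hence $\alpha^*$ in Corollary 5.1 cannot in general be chosen independently of $P'$.

**Example 6.3** (*Uniform integrability cannot be omitted*). Let $n=1$, $U=[0,1]$, and
$$b(x,u)=-x-ux^3,\qquad a(x,u)=2(1+ux^4),\qquad r(x,u)=x^2+u.$$
For $w=1+x^2$ we have $L^uw=-2w+4$ and $\|r\|_w=1$. So every hypothesis holds, except possibly the uniform convergence in Definition 2.1.

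Each $f\in\mathbb F$ defines a unique positive recurrent diffusion. Its invariant law $\mu_f$ has density proportional to
$$p_f(x)=\frac{e^{-I_f(x)}}{1+f(x)x^4},\qquad I_f(x):=\int_0^x\frac{y+f(y)y^3}{1+f(y)y^4}\,dy\ge0.$$
The Lyapunov condition gives convergence to $\mu_f$ in the $w$-weighted norm [19], so $\alpha V_\alpha(P)\to\mu_f(r)$ for $P\in\mathcal S^f$. Since $(1-x^2)p_f=(xe^{-I_f})'$ almost everywhere,
$$\int(1-x^2)p_f(x)\,dx=\lim_{x\to\infty}x\big(e^{-I_f(x)}+e^{-I_f(-x)}\big)\ge0. \tag{6.2}$$
Hence $\mu_f(x^2)\le1$. If $f=1$ almost everywhere, the limit in (6.2) is $2e^{-\pi/4}$, and so $\mu_f(x^2)<1$. Otherwise $\mu_f(f)<1$. In both cases $\mu_f(r)<2$.

For $f_R:=1_{[-R,R]}$, the limit in (6.2) is zero and $\int_{|x|>R}p_{f_R}\,dx\le2/R$. The total mass of $p_{f_R}$ is bounded away from zero for $R\ge1$, so $\mu_{f_R}(r)\to2$. Consequently, no stationary policy is $(-1)$-discount optimal, even against stationary competitors, and none is Blackwell optimal.

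## 7. Concluding remarks

Under Assumptions 2.1–2.3, a nonrandomized stationary policy has a solution that is Blackwell optimal among all admissible controls, even when the covariance is controlled and the data are only measurable in the state. The functions $h^k$ are defined through the martingale conditions (3.6), and they satisfy the nested HJB equations almost everywhere. We do not claim that they are of class $C^2$, or that the almost everywhere equations alone determine them. Ellipticity is essential to our proofs, through Lemmas 2.1, 2.2 and 4.1, and degenerate diffusions are not covered.
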